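# Transient Collisions in Deep Sigmoid GNNs and their Connection to Ax's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojelis and Lutz showed, assuming Schanuel's conjecture, that a graph neural network (GNN) which repeats one sigmoid layer with integer weights matches the 1-dimensional Weisfeiler–Leman test (1-WL). Without the conjecture, such a network might *collide*, that is, give the same output on two graphs that 1-WL distinguishes. With real-valued features it does collide. We ask whether a collision can last when the layer is repeated further, and we prove unconditionally that it cannot. For every $N$ we give one sigmoid layer of dimension $N$, with weights in $\{0,1,2\}$, that separates any two 1-WL-distinguishable undirected graphs with features in $\mathbb R^N$ at all but finitely many depths. The number of exceptional depths is bounded in terms of the graph size. On directed graphs the exceptional depths have density zero. For one-dimensional layers with positive real weights we also prove a converse. Inputs already at equilibrium aside, lasting collisions on undirected graphs exist exactly when the ratio of the two weights is a totally real algebraic integer. The proofs combine Ax's theorem with o-minimality.

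## 1 Introduction

A message-passing GNN cannot separate vertices or graphs that 1-WL identifies (Xu et al., 2019; Morris et al., 2019). Whether one fixed small network attains this bound depends on numerical coincidences. Amir et al. (2023) and Bravo et al. (2024) avoid them by choosing weights generically. For countably many features and a non-polynomial analytic activation, dimension 1 then suffices. Kojelis and Lutz (2026) treat explicit weights. They show that $L$ repetitions of the layer

$$\lambda^{(i+1)}(v)=\sigma\Big(\lambda^{(i)}(v)+2\sum_{u\in N(v)}\lambda^{(i)}(u)\Big)\tag{1}$$

match $L$ rounds of 1-WL on rational features, provided that Schanuel's conjecture holds. Here $\sigma$ may be, for instance, the logistic sigmoid.

These results aim to exclude every collision. For real features this is impossible: layer (1) has collisions at each depth. However, the networks of Kojelis and Lutz are iterates of a single map, so the same two inputs can be followed through all depths. This suggests the question studied in this article: *If two inputs collide by accident, can the accident recur at greater and greater depths?*

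We show that it cannot, and we need no conjecture and no genericity assumption. On undirected graphs, any two 1-WL-distinguishable inputs collide at only finitely many depths. The only inputs set aside are those that contain a component already at equilibrium, and a suitable initialization rules them out. In particular, take the sigmoid network of Kojelis and Lutz with scalar features, unchanged. On any finite set of undirected graphs, it matches 1-WL at all sufficiently large depths.

The result has two quantitative companions. For graphs with $n$ vertices in total, the first separating depth is at most $2^{\mathrm{poly}(n)}$, whatever the weights and features. For two connected graphs, the first $\mathrm{poly}(n)$ layers together separate all but *finitely many* real feature assignments.

The proof replaces Schanuel's conjecture by its analogue for functions, which is a theorem of Ax. That theorem concerns curves, whereas the run of a GNN is a sequence of points. But if one pattern of collisions recurs often, then many points of the run lie in a set that is defined by finitely many exponential equations. Such a set has finitely many cells, so two points of the run are joined by an analytic curve along which the whole pattern persists. Along a curve, repeated collisions use up transcendence degree, and Ax's theorem limits how much is available.

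We complement this with a converse that identifies the exceptional weights exactly. We also describe the limit at infinite depth, where Schanuel's conjecture reappears.

**Related Work.** Khalife and Basu (2026) prove unconditionally that one sigmoid neuron separates rooted trees of depth two. They also show that piecewise polynomial networks of fixed size and depth do not. Rosenbluth and Grohe (2026) match 1-WL with a recurrent ReLU GNN that simulates an algorithm. They use finite-precision features, and either the graph size as an input or global aggregation. For real features, Amir et al. (2023) use generic weights and a dimension that grows with the number of vertices. Our dimension is that of the features. Observability results in control theory and for coupled cell networks are close in spirit, but assume generic experiments or generic dynamics (Sontag, 2002; Joly, 2012). We do not remove the conjecture from the theorem of Kojelis and Lutz, since their depth does not depend on the graphs and ours does.

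Several ingredients are borrowed. The passage from algebraic independence of exponentials to linear independence of embeddings is due to Kojelis and Lutz. Separating sigmoids by their poles is familiar from network identification (Fefferman, 1994). The quantity $\delta$ in Section 3 is the predimension used for exponential fields (Zilber, 2005). The contraction argument is standard for subhomogeneous maps (Sittoni and Tudisco, 2024). Interpolating an orbit by a definable function is the method of Scanlon (2011).

## 2 Preliminaries

**Algebra.** The real-analytic functions on an open interval form an integral domain. Fields of functions are taken inside its field of fractions.

**Theorem 1** (Ax, 1971). *Let $f_1,\dots,f_m$, with $m\ge1$, be real-analytic functions on an open interval such that no non-trivial rational linear combination of them is constant. Then $\mathrm{trdeg}_{\mathbb R}\,\mathbb R(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})\ge m+1$.*

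**Lemma 2.** *Let $K$ be a field of characteristic $0$, let $\Gamma\subseteq K^\times$ be a divisible torsion-free subgroup, and let $Y=(Y_1,\dots,Y_r)$ be algebraically independent over $K$. Consider finitely many monomials $m_i=\kappa_iY^{\alpha_i}$ with $\kappa_i\in\Gamma$ and $\alpha_i\in\mathbb Z^r\setminus\{0\}$, such that $m_i\ne m_j^{\pm1}$ for $i\neq j$. Then $1$ and the elements $1/(1+m_i)$ are linearly independent over $K$.*

*Proof.* Take a non-trivial relation and discard the $m_i$ that have coefficient zero. Choose $\beta\in\mathbb Z^r$ that is orthogonal to none of the non-zero vectors among the $\alpha_i$ and $\alpha_i\pm\alpha_j$. Substitute $Y_l=\xi^{\beta_l}$ for a single indeterminate $\xi$. This preserves the hypotheses, and now $m_i=\kappa_i\xi^{k_i}$. Since $1/(1+m^{-1})=1-1/(1+m)$, we may assume that all $k_i$ are positive and that $k_1$ is maximal.

Choose $\rho\in\Gamma$ with $\rho^{k_1}=\kappa_1^{-1}$, and a primitive $2k_1$-th root of unity $\zeta$ in the algebraic closure of $K$. Then $\xi=\zeta\rho$ is a zero of $1+m_1$. Suppose that it is a zero of $1+m_j$. Then $\kappa_j\rho^{k_j}=-\zeta^{-k_j}$ is a root of unity in $\Gamma$, so it equals $1$. From $\zeta^{k_j}=-1$ and $0<k_j\le k_1$ we get $k_j=k_1$, hence $\kappa_j=\kappa_1$ and $j=1$. So exactly one term of the relation has a pole at $\zeta\rho$, a contradiction. ∎

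**Real Geometry.** *Definable* means definable with parameters in $\mathbb R_{\mathrm{an,exp}}$, the real field with the exponential function and all analytic functions restricted to compact boxes. Points 1 and 2 below follow from the o-minimality and analytic cell decomposition of this structure (van den Dries and Miller, 1994). Point 3 is due to Khovanskii (1991).

**Theorem 3.**

1. *Every definable set is a finite union of cells, each analytically diffeomorphic to some $\mathbb R^k$. In particular, any two points of a cell lie on an analytic curve inside that cell.*
2. *In a definable family of subsets of $\mathbb R$, the members that contain no interval are finite and of uniformly bounded size.*
3. *A subset of $\mathbb R^m$ defined by polynomial equations of degree at most $d$ in $y_1,\dots,y_m,e^{y_1},\dots,e^{y_m}$ has $2^{O(m^2+m\log d)}$ connected components. The implied constant is absolute.*

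We also use the Poincaré–Dulac normal form of a contraction; see Sternberg (1957) and Berteloot (2006).

**Theorem 4.** *Let $H$ be holomorphic near a fixed point $p\in\mathbb C^n$. Suppose that its Jacobian at $p$ is diagonalizable, with eigenvalues $\rho_1,\dots,\rho_n\in(0,1)$. Then there is a local biholomorphism $h$ with $h(0)=p$ such that $\Phi=h^{-1}\circ H\circ h$ is a polynomial map of the form*

$$\Phi(y)_k=\rho_ky_k+\sum_{|\alpha|\ge2,\ \rho^\alpha=\rho_k}c_{k,\alpha}\,y^\alpha .$$

**Graphs.** Graphs are finite and directed, and $N(v)$ is the set of successors of $v$. A graph is *undirected* if its edge relation is symmetric. An *embedded graph* carries a map $\lambda:V\to(0,\infty)$, which 1-WL uses as its initial coloring. A *pair* consists of two embedded graphs, or of two pointed embedded graphs. Its *size* is the total number of vertices. It is *distinguishable* if 1-WL separates its members after some number of rounds.

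We regard any matrix $M\in\mathbb N^{n\times n}$ as a multigraph with $M_{vu}$ edges from $v$ to $u$. A vertex set is *closed* if no edge leaves it. We say that $M$ has *symmetric support* if $M_{vu}>0$ implies $M_{uv}>0$. In that case the closed sets are the unions of connected components.

A partition of the vertices is *equitable* if any two vertices of one class send equally many edges into each class. Equivalently, $M$ preserves the space of vectors that are constant on the classes. A vector $z\in(0,\infty)^n$ is *reduced* if the partition into singletons is the only equitable partition on whose classes $z$ is constant.

**Layers and Collisions.** As in Kojelis and Lutz (2026), a GNN applies a feedforward initialization and then message-passing layers with sum aggregation. Its graph-level output is the sum of the final embeddings. We study GNNs in which all layers are equal, and begin with dimension 1.

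A *layer* is a tuple $(\sigma,C,A,b)$ in which $\sigma$ is the logistic sigmoid or $\tanh$, and $C,A>0$ and $b\ge0$ are real. We require $\sigma(b)>0$, which only excludes $\tanh$ with $b=0$. The two activations have the form

$$\sigma(s)=1-\frac{\gamma}{1+e^{\gamma s}},\qquad\gamma\in\{1,2\}.\tag{2}$$

On a multigraph $M$, the layer acts on $(0,\infty)^n$ by

$$F(z)=\sigma(Wz+b\mathbf 1),\qquad W=C\cdot\mathrm{Id}+A\cdot M .$$

For an embedded graph we put $\lambda^{(L)}=F^L(\lambda)$. A pair of pointed graphs *collides at depth* $L\ge1$ if $\lambda^{(L)}$ has the same value at the two distinguished vertices. A pair of graphs collides at depth $L$ if the two sums $\sum_v\lambda^{(L)}(v)$ agree.

A vector $z$ is *moving* if every non-empty closed set contains a vertex $v$ with $F(z)_v\ne z_v$. An embedded graph is moving if $\lambda$ is. This holds whenever all values of $\lambda$ are at most $\sigma(b)$. On a connected undirected graph it excludes exactly one embedding, by the next lemma.

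**Lemma 5.**

1. *$F$ is a contraction with factor $1-\sigma(b)$ for the distance $\max_v|\log z_v-\log z'_v|$. It has a unique fixed point, at which all eigenvalues of its Jacobian have modulus less than $1$.*
2. *Let $W$ be invertible. If $z$ is reduced, then so is $F(z)$. If $z$ is moving and $S\neq\emptyset$ is closed, then the restrictions $F^i(z)|_S$, $i\ge0$, are pairwise distinct.*

*Proof.* In logarithmic coordinates the Jacobian of $F$ has non-negative entries. Put $w=(Wz)_v$. Since $\sigma$ is concave on $[0,\infty)$ and less than $1$, the sum of row $v$ is

$$\frac{w\,\sigma'(w+b)}{\sigma(w+b)}\le\frac{\sigma(w+b)-\sigma(b)}{\sigma(w+b)}\le1-\sigma(b).$$

This proves Point 1.

For Point 2, suppose that $F(z)$ is constant on the classes of an equitable partition. Then so is $Wz$. Since $W$ maps the space of such vectors bijectively to itself, so is $z$. Next, $F$ restricts to a map on $(0,\infty)^S$. This map is injective, because $W$ is block triangular and so its block $W_S$ is invertible. Being a contraction, it has no periodic point other than its fixed point. Hence a repetition among the $F^i(z)|_S$ forces $z|_S$ to be fixed. ∎

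## 3 Collisions Are Transient

We now state the main result. Recall that an algebraic integer is *totally real* if all its conjugates are real.

**Theorem 6.** *There is an absolute constant $c$ such that the following holds for every layer $(\sigma,C,A,b)$.*

*If $C/A$ is not an algebraic integer, then*

1. *for every distinguishable pair of moving graphs, the colliding depths have density zero.*

*If $C/A$ is not a totally real algebraic integer, then*

2. *a distinguishable pair of moving undirected graphs of size $n$ collides at finitely many depths, and their number is bounded in terms of $n$ and the layer;*
3. *no such pair collides at $2^{cn^{12}}$ consecutive depths;*
4. *for two connected undirected graphs with $n$ vertices in total, both pointed or both not, at most $2^{cn^{12}}$ choices of embeddings give a distinguishable pair that collides at all depths $1,\dots,7n^5$.*

For rational weights, both hypotheses reduce to the condition $C/A\notin\mathbb N$ of Kojelis and Lutz. Before giving the proof, we derive two statements that make no assumption on the inputs.

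**Corollary 7.** *For every $N$ there are a sigmoid initialization with integer weights and a sigmoid message-passing layer of dimension $N$ with weights in $\{0,1,2\}$ that have the following property. Any two 1-WL-distinguishable graphs, or pointed graphs, with features in $\mathbb R^N$ receive different outputs after $L$ repetitions of the layer, for all $L$ outside a set of density zero. For undirected graphs this set is finite, and its size is bounded in terms of $N$ and the number of vertices.*

*Proof.* Given $G$, define a graph $G^+$ on $V\times\{1,\dots,N\}$. The vertices $(v,1)$ inherit the edges of $G$. For $k\ge2$, the vertex $(v,k)$ is joined to $(v,1)$ in both directions. If $v$ has the feature vector $(a_1,\dots,a_N)$, give $(v,k)$ the embedding $\sigma(\sigma(a_k)-k)$.

This number lies in $(\sigma(-k),\sigma(1-k))$, so it determines $k$ and $a_k$. It is less than $1/2=\sigma(0)$, so $G^+$ is moving for layer (1). By induction, the color of $(v,1)$ after $i+1$ rounds of 1-WL on $G^+$ determines the color of $v$ after $i$ rounds on $G$. Hence distinguishable inputs remain distinguishable.

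Now store the embedding of $(v,k)$ in coordinate $k$ of $v$. Layer (1) on $G^+$ becomes a layer of dimension $N$ on $G$ with weights in $\{0,1,2\}$. Equal outputs of this GNN yield a collision of the graphs $G^+$, so Points 1 and 2 of Theorem 6 apply. ∎

The dimension is optimal. A continuous initialization $\mathbb R^N\to\mathbb R^{N-1}$ is not injective, so it fails already on one-vertex graphs.

**Corollary 8.** *The same conclusion holds, on scalar features $a\ge0$, for the sigmoid network of Kojelis and Lutz. This network has the initialization $\sigma(2\sigma(a+1))$ and repeats layer (1).*

*Proof.* The initialization is injective. Its pre-activation $2\sigma(a+1)$ lies in $(1.46,2)$, so its value lies in $(0.8,1)$. The next pre-activation is therefore below $1$ at a vertex without successors, and above $2.4$ at any other vertex. Thus every embedding changes in the first step, and all graphs are moving. ∎

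**Collisions Along a Curve.** The core of the proof is the following statement.

**Proposition 9.** *Let $M\in\mathbb N^{n\times n}$, and assume that $W$ is invertible and $C/A\notin\mathbb Z$. Let $\ell\in\mathbb R^n\setminus\{0\}$ and $D\subseteq\mathbb N$. Let $x(t)$ be an analytic curve of reduced vectors such that $\ell\cdot F^j(x(t))=0$ for all $t$ and all $j\in D$.*

1. *If $|D|>2^{n+1}n^3$, then there is a non-empty closed set $S$ such that $x|_S$ does not depend on $t$.*
2. *If $M$ has symmetric support and $|D|>6n^5$, then this holds for every component $S$ that meets the support of $\ell$.*

Fix $M$ and $x$ as in the proposition. Write $x^i=F^i\circ x$ and $s^{i+1}=Wx^i+b\mathbf 1$, so that $x^i_v=\sigma(s^i_v)$ for $i\ge 1$. All $x^i_v$ and $s^i_v$ are positive analytic functions of $t$. We say that $x$ *varies on* $S$ if $x|_S$ depends on $t$.

For a non-empty closed set $S$ and $j\ge0$ we define three objects, suppressing $S$ in the notation:

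- $U_j$ is the $\mathbb Q$-vector space spanned by the real constants and the functions $s^i_v$ with $v\in S$ and $1\le i\le j$;
- $K_j$ is the field generated over $\mathbb R$ by the $x^0_v$ with $v\in S$ and the $e^f$ with $f\in U_j$;
- $\delta_j=\mathrm{trdeg}_{\mathbb R}K_j-\dim_{\mathbb Q}(U_j/\mathbb R)$.

By (2), $K_j$ contains $x^i_v$ for all $v\in S$ and $i\le j$. Since $S$ is closed, it also contains $U_{j+1}$. We say that $S$ *drops* at time $j\ge 1$ if $\delta_j<\delta_{j-1}$.

**Lemma 10.** *The sequence $\delta_j$ is non-increasing, and $S$ drops at most $n$ times. If $x$ varies on $S$, then $U_{j+1}\ne U_j$ for all $j\geq 0$.*

*Proof.* If $f_1,\dots,f_r$ is a basis of $U_j$ modulo $U_{j-1}$, then $K_j$ is algebraic over $K_{j-1}(e^{f_1},\dots,e^{f_r})$. Hence $\delta_j\le\delta_{j-1}$. Moreover $\delta_0\le n$, and $\delta_j\ge0$ by Theorem 1.

Now let $x$ vary on $S$. Since $W_S$ is invertible, $U_1\ne U_0=\mathbb R$. Suppose that $U_{j+1}=U_j$ for some $j\ge1$. Among the $s^i_v$ with $v\in S$ and $i\le j$, choose a basis $f_1,\dots,f_m$ of $U_j$ modulo $\mathbb R$. Here $m\ge1$. The field $\mathbb R(f_1,\dots,f_m)$ contains $U_{j+1}$. For $i\le j$ it therefore contains the entries of

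$$x^i|_S=W_S^{-1}\big(s^{i+1}|_S-b\mathbf 1\big).$$

By (2), it then contains every $e^{\gamma f_k}$. So the $f_k$ and $e^{f_k}$ generate a field of transcendence degree at most $m$, contradicting Theorem 1. ∎

Let $P_i$ be the partition of $S$ in which $u$ and $v$ share a class if $x^i_u=x^i_v$ as functions. Given a starting time $a\ge0$ and $i>a$, call $v\in S$ *old* at time $i$ if $s^i_v\in U_a$, and *new* otherwise. Since $\sigma$ is injective, each class of $P_i$ is entirely old or entirely new.

**Lemma 11.** *Suppose that $x$ varies on $S$, that $j\ge a+n$, and that $S$ does not drop in $(a,j]$.*

1. *If $i\in(a,j]$ and $\sum_{v\in S}c_vx^i_v\in K_a$ with real $c_v$, then $\sum_{v\in X}c_v=0$ for every new class $X$ of $P_i$.*
2. *Some closed set $S'\subsetneq S$ contains every vertex that is old at a time in $[a+n,j]$.*

*Proof.* Choose a basis $f_1,\dots,f_r$ of $U_j$ modulo $U_a$. Scale it so that each $\gamma s^i_v$ with $v\in S$ and $i\le j$ is an integer combination of the $f_k$ plus an element of $U_a$. Put $Y_k=e^{f_k}$. Since $\delta_j=\delta_a$, the field $K_j$ has transcendence degree $r$ over $K_a$. It is algebraic over $K_a(Y_1,\dots,Y_r)$, so the $Y_k$ are algebraically independent over $K_a$.

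The group $\Gamma=\{e^f\mid f\in U_a\}$ is divisible and torsion-free. If $v$ is new at time $i$, then $e^{\gamma s^i_v}=\kappa Y^\alpha$ with $\kappa\in\Gamma$ and $\alpha\ne0$. Different classes give different monomials. No two of these are inverse to each other, since all their values exceed $1$. If $v$ is old, then $x^i_v\in K_a$. Point 1 now follows from (2) and Lemma 2.

For Point 2, suppose that $v$ is old at time $i+1$, where $a<i<j$. Then $\sum_uW_{vu}x^i_u\in U_a\subseteq K_a$. The coefficients are non-negative, so by Point 1 every $u$ with $W_{vu}>0$ is old at time $i$. These vertices are $v$ and its successors. By iteration, if $v$ is old at a time in $[a+n,j]$, then every vertex reachable from $v$ is old at time $a+1$. By Lemma 10, some $w\in S$ is new at time $a+1$. Take for $S'$ the vertices of $S$ from which $w$ is not reachable. ∎

The next lemma says that when there are no drops, the layer performs color refinement on the functions $x^i_v$ until all of them are independent.

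**Lemma 12.** *Let $S$ be closed. Suppose that $x$ varies on every non-empty closed subset of $S$, and that none of these subsets drops in $(a,j]$. If $a+2n|S|\le i\le j$, then no non-trivial real linear combination of the $x^i_v$, $v\in S$, is constant.*

*Proof.* We use induction on $|S|$. The empty set is trivial, and we may assume that $a+2n|S|\le j$. Let $S'$ be as in Lemma 11, and put $i_0=a+2n|S|-n$. Then $i_0\ge a+n$ and $i_0\ge a+2n|S'|$. For every $i\in[i_0,j]$ we have:

$$\text{if }\sum_{v\in S}c_vx^i_v\text{ is constant, then }\sum_{v\in X}c_v=0\text{ for every class }X\text{ of }P_i.\tag{3}$$

Indeed, Lemma 11 gives this for the new classes, which therefore contribute nothing to the sum. The remaining terms belong to $S'$, so their coefficients vanish by the induction hypothesis.

Let $i_0\le i<j$, and let $u,v$ share a class of $P_{i+1}$. Then $s^{i+1}_u-s^{i+1}_v=0$. By (3), every class $X$ of $P_i$ satisfies

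$$C\big(\mathbf 1_X(u)-\mathbf 1_X(v)\big)+A\sum_{w\in X}(M_{uw}-M_{vw})=0 .$$

Since $C/A\notin\mathbb Z$, both summands are zero. So $P_{i+1}$ refines $P_i$, and if $P_{i+1}=P_i$, then this partition is equitable on $S$.

The $n+1$ partitions $P_{i_0},\dots,P_{i_0+n}$ cannot all be different, so one of them, say $P_k$, is equitable on $S$. Since $S$ is closed, adding singletons outside $S$ gives an equitable partition of all vertices. The vectors $x^k(t)$ are constant on its classes, and they are reduced by Lemma 5. Hence $P_k$ consists of singletons, and so does $P_i$ for $k\le i\le j$. For these $i$, statement (3) is the claim. ∎

*Proof of Proposition 9.* Given a family of $k$ non-empty closed sets, call $j$ *quiet* if $j\ge2n^2$ and no member of the family drops in $(j-2n^2,j]$. By Lemma 10, at most $2n^2(1+nk)$ indices are not quiet. For a quiet $j$ we use the starting time $a=j-2n^2$.

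For Point 1, suppose that $x$ varies on every non-empty closed set. Take the family of all these sets, so that $k<2^n$. Then $D$ contains a quiet $j$. Lemma 12, applied to the set of all vertices, contradicts $\ell\cdot x^j=0$.

For Point 2, let $S$ be the union of those components that meet the support of $\ell$ and on which $x$ varies. Suppose that $S\ne\emptyset$. Take the family that consists of $S$ and of all unions of one or two components of $S$. Then $k\le2n^2$, so $D$ contains a quiet $j$. By Lemma 12, applied to the unions of at most two components, the functions $x^j_v$ with $v\in S$ are pairwise distinct.

The function $\sum_{v\in S}\ell_vx^j_v$ is constant, because all other terms of $\ell\cdot x^j$ are. By Point 1 of Lemma 11, $\ell_v=0$ for every $v$ that is new at time $j$. By Point 2 of that lemma, a whole component of $S$ is new at time $j$. This contradicts the choice of $S$. ∎

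**From Curves to Runs.** We now return to a single input.

*Proof of Theorem 6.* Consider a distinguishable pair, and let $G$ be the disjoint union of its graphs $G_1$ and $G_2$. The stable 1-WL coloring of $G$ is the coarsest equitable partition on whose classes $\lambda$ is constant. Let $M$ be the quotient multigraph, in which $M_{XX'}$ counts the successors in the class $X'$ of a vertex in the class $X$. Let $z$ be the vector of values of $\lambda$ on the classes.

The vector $z$ is reduced, because equitable partitions of $M$ lift to equitable partitions of $G$. It is moving if $G_1$ and $G_2$ are, because closed sets lift as well. If $G$ is undirected, then $M$ has symmetric support. The eigenvalues of $M$ are eigenvalues of $G$. They are therefore algebraic integers, and totally real ones if $G$ is undirected. Under the respective hypothesis on $C/A$, the matrix $W$ is thus invertible, both for $G$ and for $M$, and $C/A\notin\mathbb Z$.

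For a pointed pair, let $\ell$ be the difference of the unit vectors of the two distinguished classes. For a pair of graphs, let $\ell_X=|X\cap V(G_1)|-|X\cap V(G_2)|$. In both cases $\ell\ne0$, since the pair is distinguishable. The set of colliding depths is

$$T=\{L\ge1\mid\ell\cdot F^L(z)=0\}.$$

The quotient has at most $n$ vertices, so the bounds of Proposition 9 apply with the size $n$ of the pair. For finite $D\subseteq\mathbb N$, consider the definable set

$$Z_D=\{z'\text{ reduced}\mid\ell\cdot F^j(z')=0\text{ for all }j\in D\}.$$

If $i+D\subseteq T$, then $F^i(z)\in Z_D$ by Lemma 5.

*Point 1.* Let $B=2^{n+1}n^3$ and $|D|=B+1$. Suppose that $F^i(z)$ and $F^{i'}(z)$ lie in the same cell of $Z_D$. They are joined by an analytic curve in $Z_D$, so by Proposition 9 they agree on a non-empty closed set. Lemma 5 gives $i=i'$. Hence $i+D\subseteq T$ holds for only finitely many $i$.

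Fix $w\geq 1$ and apply this to the finitely many subsets $D$ of $\{0,\dots,w-1\}$ of size $B+1$. We get $|T\cap[i,i+w)|\le B$ for all large $i$. So $T$ has upper density at most $B/w$ for every $w$. This argument also applies to undirected graphs under the weaker hypothesis on $C/A$.

*Point 2.* Here we work on $G$ itself, and take $\ell$ to be the corresponding linear form on its vertices. For each $n$ there are finitely many choices of the unembedded graph $G$ and of $\ell$. It therefore suffices to bound $|T|$ independently of $\lambda$.

Let $p$ be the fixed point of $F$. The Jacobian at $p$ is $\Delta W$ for a positive diagonal matrix $\Delta$. It is similar to the invertible symmetric matrix $\Delta^{1/2}W\Delta^{1/2}$. By Lemma 5, the Jacobian of $F^2$ is thus diagonalizable with eigenvalues in $(0,1)$. Let $h$ and $\Phi$ be given by Theorem 4 for $H=F^2$.

The non-linear terms of $\Phi(y)_k$ involve only variables $y_l$ with $\rho_l>\rho_k$. Induction in order of decreasing $\rho_k$ shows that

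$$\Phi^i(y)_k=\rho_k^{\,i}\,Q_k(i,y)$$

for polynomials $Q_k$ with $Q_k(i,0)=0$. Indeed, by the induction hypothesis and the condition $\rho^\alpha=\rho_k$, the successive differences of the sequence $\rho_k^{-i}\Phi^i(y)_k$ are polynomial in $i$ and $y$.

The same formula defines $\Phi^\tau(y)$ for all real $\tau\ge0$. For a small enough polydisc $\Omega$ around $0$, all points $\Phi^\tau(y)$ with $y\in\Omega$ lie in a compact polydisc on which $h$ is analytic and conjugates $\Phi$ to $F^2$. The real and imaginary parts of

$$g(\tau,y)=\ell\cdot h(\Phi^\tau(y))$$

are then definable, and analytic in $\tau$. By Theorem 3 there is a number $\nu$ such that, for each $y\in\Omega$, the function $g(\cdot,y)$ has at most $\nu$ zeros or vanishes identically.

Since $\lambda^{(1)}\in[\sigma(b),1]^n$, Lemma 5 gives an $L_0$, independent of $\lambda$, such that $\lambda^{(L)}\in h(\Omega)$ for all $L\ge L_0$. Let $L\in\{L_0,L_0+1\}$ and $y=h^{-1}(\lambda^{(L)})$. Then $L+2i\in T$ if and only if $g(i,y)=0$. As $T$ has density zero, $g(\cdot,y)$ does not vanish identically. Hence $|T|\le L_0+2\nu$.

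*Point 3.* We return to the quotient. Let $D=\{1,\dots,6n^5+1\}$, and let $S$ be the union of the components that meet the support of $\ell$. By Proposition 9, the restriction map $z'\mapsto z'|_S$ is constant on each cell of $Z_D$. It is continuous and has finite image, so it is constant on each connected component of $Z_D$.

To count these components, let

$$q(z')=\prod_P\ \sum_{u,v\text{ in the same class of }P}(z'_u-z'_v)^2,$$

where $P$ ranges over the equitable partitions other than the one into singletons. A positive vector $z'$ is reduced if and only if $q(z')\ne0$, and $q$ has degree at most $2n^n$. Consider the following system in the real vectors $y$, $x^0$, and $s^j,x^j$ for $j\in D$, and one scalar $\eta$:

$$x^0_v=e^{y_v},\qquad \eta\,q(x^0)=1,\qquad s^j=Wx^{j-1}+b\mathbf 1,\qquad (1-x^j_v)(1+e^{\gamma s^j_v})=\gamma,\qquad \ell\cdot x^j=0 .$$

The set $Z_D$ is the projection of its solution set to $x^0$. There are $O(n^6)$ variables, so Theorem 3 shows that $Z_D$ has $2^{O(n^{12})}$ connected components. The restrictions $F^i(z)|_S$ are pairwise distinct by Lemma 5. Hence $i+D\subseteq T$ holds for at most $2^{O(n^{12})}$ values of $i$, which proves Point 3.

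*Point 4.* There are at most $n^n$ possible stable partitions of $G$. Fix one for which the pair is distinguishable. It determines $M$ and $\ell$, and the embeddings to be counted correspond injectively to points of $Z_D$, with $D$ as in Point 3. Since $G_1$ and $G_2$ are connected, $M$ has one or two components. If it has two, they are the images of $G_1$ and $G_2$, and both meet the support of $\ell$. In either case $S$ is the set of all vertices of $M$. The connected components of $Z_D$ are therefore single points, and we have just bounded their number. ∎

## 4 Collisions That Last

We next show that the conditions on $C/A$ in Theorem 6 are necessary as well as sufficient.

**Theorem 13.** *If $C/A$ is an algebraic integer, then some distinguishable pair of moving graphs collides at every depth, both at the vertex level and at the graph level. If $C/A$ is also totally real, the graphs can be taken to be undirected trees.*

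*Proof.* We first find a graph with eigenvalue $-C/A$. In the totally real case, Salez (2015) proved that some tree has this eigenvalue, strengthening a theorem of Estes (1992).

In general, write the companion matrix of the minimal polynomial of $-C/A$ as $R^+-R^-$, where $R^+$ and $R^-$ have entries in $\mathbb N$. If $y$ is an eigenvector of this matrix, then $(y,-y)$ is an eigenvector of

$$R=\begin{pmatrix}R^+&R^-\\R^-&R^+\end{pmatrix}$$

for the same eigenvalue. Choose $m$ larger than all entries of $R$. Take the vertices $(a,i)$, where $a$ is an index of $R$ and $i\in\mathbb Z/m\mathbb Z$. Add an edge from $(a,i)$ to $(a',i+k)$ whenever $1\le k\le R_{aa'}$. This graph has an equitable partition with quotient $R$, so it has the eigenvalue $-C/A$.

On such a graph, $Wy=0$ for some real vector $y\ne0$. Choose $\lambda$ with pairwise distinct values in $(0,\sigma(b))$, and put $\lambda'=\lambda+\varepsilon y$ for a small $\varepsilon>0$. Both embeddings are moving. They differ at some vertex, and their multisets of values differ. But $F(\lambda)=F(\lambda')$. ∎

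Two further features of Theorem 6 cannot be avoided. First, every depth $L$ is a colliding depth for some distinguishable moving pair. Let $f(s)=\sigma(Cs+b)$ and $0<a_1<a_2<\sigma(b)$. By continuity, some $a\in(a_1,a_2)$ satisfies $2f^L(a)=f^L(a_1)+f^L(a_2)$. The edgeless graphs with embeddings $(a,a)$ and $(a_1,a_2)$ then collide at depth $L$.

Second, the restriction to moving graphs is needed. Take the sigmoid with $(C,A,b)=(\theta,2\theta,0)$. Let $p_1$ be the fixed value on an isolated vertex, and $p_2$ the fixed value on a single undirected edge. The ratio $p_2/p_1$ is continuous in $\theta>0$, exceeds $1$, and tends to $1$ as $\theta\to0$. So it is rational for some $\theta$. For this $\theta$, a suitable number of isolated vertices and a suitable number of disjoint edges, started at their fixed points, collide at every depth.

## 5 Infinite Depth

By Lemma 5, the embeddings $\lambda^{(L)}$ converge to a limit $\lambda^{(\infty)}$ that does not depend on the features. The last example shows that for some real weights this limit also loses structural information. For rational weights it loses none, if Schanuel's conjecture is true. Recall that the conjecture asserts $\mathrm{trdeg}_{\mathbb Q}\,\mathbb Q(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r$ for all complex numbers $f_1,\dots,f_r$ that are linearly independent over $\mathbb Q$. The following is the only conditional statement in this article.

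**Proposition 14.** *Assume Schanuel's conjecture, and let a layer have rational $C$, $A$ and $b$. Then $\lambda^{(\infty)}$ and its sum separate exactly those vertices and graphs that 1-WL separates when the features are ignored. No condition on $C/A$ is needed.*

*Proof.* Let $p$ be the fixed point on the disjoint union of two graphs, and put $s=Wp+b\mathbf 1$. Choose a basis $f_1,\dots,f_r$ of the $\mathbb Q$-span of $1$ and the $s_v$ such that each $\gamma s_v$ is an integer combination of the $f_k$. By (2), every $p_v$ lies in $\mathbb Q(e^{f_1},\dots,e^{f_r})$. Since the weights are rational, so does every $s_v$, and hence every $f_k$. The conjecture thus implies that the $e^{f_k}$ are algebraically independent. All $s_v$ are positive, so Lemma 2 applies with $K=\mathbb Q$ and $\Gamma=\{1\}$. It shows that the distinct values of $p$ are linearly independent over $\mathbb Q$.

If $p_u=p_v$, then $s_u=s_v$, and so $\sum_{w\in N(u)}p_w=\sum_{w\in N(v)}p_w$. By linear independence, the partition by values of $p$ is equitable. Conversely, $p$ is the limit of the run that starts from a constant vector, so it is constant on the classes of the coarsest equitable partition. The two partitions therefore coincide. The graph-level statement follows from linear independence. ∎

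## 6 Conclusions

Repeating a sigmoid layer resolves its numerical accidents, for all real features and for all positive weights outside an exactly described set. Our results concern exact arithmetic: by Lemma 5, differences that are due to the features alone shrink exponentially with the depth.

Three questions remain. Is the number of colliding depths also finite on directed graphs? Can the exponential bound in Theorem 6 be made polynomial? Does the theorem extend to the unbounded activations $\exp$, $\sinh$ and $\cosh$, for which both the contraction and the pole argument fail?
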